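# Benign Overfitting in Wasserstein GANs with Slowly Decaying Fourier Features: Global Dynamics and Implicit Bias of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, gradient descent converges to *the* minimum-norm interpolant. A generative adversarial network (GAN) with $n$ presampled latent variables has one such interpolant for each of the $n!$ matchings of latents to data, and the known implicit bias does not say which one is reached. We show that this choice decides generalization, and that gradient descent chooses well. We train the last layer of a Fourier-feature generator, of width at least of order $n^3$, against the optimal discriminator for the quadratic Wasserstein cost. The latents are uniform on a torus of dimension at least two, and the kernel eigenvalues decay as $j^{-1}\log^{-\beta}j$ with $\beta>1$, the classical benign spectrum of regression. In this setting we prove three results for every compactly supported data distribution, in every fixed dimension. First, all but a vanishing fraction of the minimum-norm generators collapse to the data mean. Second, on the population loss and at infinite width, gradient descent from a Gaussian initialization converges almost surely to the data distribution. Lastly, on the empirical loss, the same method fits the training set exactly with probability tending to one, while the law of its fresh samples converges to the data distribution as $n\to\infty$. No regularization, injected noise or early stopping is used.

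**Keywords:** Benign overfitting, Implicit bias of gradient descent, Global convergence, Mode collapse

## 1. Introduction

The theory of benign overfitting in supervised learning has two halves. Gradient descent reaches the minimum-norm interpolant, and this interpolant generalizes when the feature spectrum decays slowly enough [3]. Together they explain how training to zero risk can succeed.

Recent work seeks the same account for generative models. Chae et al. [5] showed that overfitting can be benign when the latent variables are presampled. Lee and Kim [14] studied GAN training in this setting. They showed that a gradient method which trains the last layer from zero, and converges to a global solution, ends at a minimum-norm generator for *some* matching of latents to data.

The two halves do not yet meet. A GAN loss does not prescribe the label of each latent, so the training dynamics must choose the labels. If they are chosen with no regard to the latents, a benign interpolant treats them as noise and outputs their mean. Generalization therefore requires an implicit bias over *matchings*. The loss is invariant under permutations of the generated points and is nonconvex, so establishing such a bias requires a global analysis of the dynamics.

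We give this analysis for generators with fixed Fourier features and eigenvalues of order $j^{-1}\log^{-\beta}j$ (Assumption 1). We use the quadratic-cost Wasserstein GAN with an optimal discriminator. It has the same zero-risk generators as the Zero-Infinity GAN of [14], but our theorems concern gradient descent from a Gaussian initialization of any fixed positive scale. They do not cover extragradient or initialization exactly at zero. In this setting, our contributions are as follows:

- Section 4 shows that almost all of the $n!$ minimum-norm generators collapse to a single point.
- Section 5 proves that, on the population loss and at infinite width, gradient descent converges almost surely to any compactly supported target.
- Section 6 proves the main result: on the empirical loss, gradient descent interpolates the data and selects a matching whose generator is consistent as $n\to\infty$.

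## 2. Related works

**Overfitting in generative models.** For linear regression with covariance eigenvalues $j^{-a}\log^{-\beta}(j+1)$, Bartlett et al. [3] showed that overfitting is benign exactly when $a=1$ and $\beta>1$. We treat this whole range. Chae et al. [5] recast generation as regression on an optimal transport pairing, and prove benign overfitting in one dimension. In our setting no pairing is supplied, and training must find one. Yang and E [21] obtain generalization by early stopping in a GAN model that trains the density directly. For diffusion models, small training and test losses together require a sample size exponential in the dimension [8]. Our results are for fixed dimension and do not address that dependence.

**Global convergence of generators.** Global guarantees are known for linear discriminators [2] and for realizable one-layer generators [15]. No et al. [17] rule out spurious stationary points for infinitely wide generators, which is a statement about the landscape. For the quadratic Wasserstein loss, Huang and Malik [12] prove convergence of the flow in the space of measures, and Chen et al. [6] prove convergence under a progress assumption on each fitting step. Franceschi et al. [9] derive the dynamics of a kernel generator and describe its convergence as an open problem. To our knowledge, no earlier result shows that the interpolating generator selected by GAN training is consistent for general data.

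**Origins of the techniques.** The splitting instability of a collapsed cluster is familiar from deterministic annealing [19], and volume expansion has been used to study game dynamics [7]. We use a volume bound in place of the stable manifold theorem [13], because our iterates need not approach any stationary point. Our density estimate follows the Fourier method for occupation densities [10] and its use in regularization by noise [4, 11].

## 3. Problem settings

**Generator.** The latent distribution $\rho$ is uniform on $\mathcal Z=(\mathbb R/2\pi\mathbb Z)^p$, and $\mu$ is the data distribution on $\mathbb R^d$. The functions $e_\xi(z)=\cos(\xi\cdot z)+\sin(\xi\cdot z)$, $\xi\in\mathbb Z^p$, form an orthonormal basis of $L^2(\rho)$. For a frequency cutoff $m$, let
$$G_\theta(z)=\theta\,\varphi_m(z),\qquad \varphi_m(z)=\big(\sqrt{\lambda_\xi}\,e_\xi(z)\big)_{|\xi|\le m},$$
where the trainable matrix $\theta$ has $d$ rows. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\rho)$.

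**Assumption 1** *We have $p\ge2$, and $\mu$ is supported in the ball of radius $R$ about the origin. The weights satisfy $\lambda_\xi=\lambda_{-\xi}$, $\sum_\xi\lambda_\xi=1$ and, for some $\beta>1$,*
$$\lambda_\xi\asymp(2+|\xi|)^{-p}\log^{-\beta}(2+|\xi|).$$
*The step size $\eta\in(0,1/2]$ is fixed. The entries of $\theta_0$ are independent $\mathcal N(0,\alpha^2)$ variables, for a fixed $\alpha>0$.*

The $j$th largest weight is then of order $j^{-1}\log^{-\beta}j$, and $|\varphi_m(z)|\le1$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $p,d,R,\alpha,\eta$ and the weights.

**Finite sample GAN problem.** Draw $z_1,\dots,z_n\sim\rho$ and $x_1,\dots,x_n\sim\mu$, independently of each other and of $\theta_0$. By Kantorovich duality, the quadratic-cost version of the Wasserstein GAN [1] has the generator loss
$$L_n(\theta)=\max_D\frac1n\sum_{i=1}^n\big[D^c(x_i)-D(G_\theta(z_i))\big]=\min_\pi\frac1{2n}\sum_{i=1}^n|G_\theta(z_i)-x_{\pi(i)}|^2,\tag{1}$$
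where $D^c(x)=\inf_y\{D(y)+\frac12|x-y|^2\}$ and $\pi$ ranges over permutations. Gradient descent is
$$\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n\big(G_{\theta_t}(z_i)-x_{\pi_t(i)}\big)\varphi_m(z_i)^\top,\tag{2}$$
where $\pi_t$ attains the minimum in (1) at $\theta_t$. Any measurable tie-breaking rule is allowed. We measure generalization by the Wasserstein distance $W_1(G_\sharp\rho,\mu)$, where $G_\sharp\rho$ is the law of the output at a fresh latent.

## 4. Minimum-norm generators: Almost every matching collapses

Let $\theta^\pi$ be the minimum-norm solution of $G_\theta(z_i)=x_{\pi(i)}$, $i=1,\dots,n$, and let $G^\pi=G_{\theta^\pi}$. These are the solutions identified in [14]. Each has zero empirical risk.

**Theorem 2** *Under Assumption 1, let $m=m_n\ge n^{3/p}$, and let $\bar x$ be the mean of $\mu$. With probability tending to one, every $G^\pi$ exists. For each $\varepsilon>0$, the fraction of permutations with $\|G^\pi-\bar x\|>\varepsilon$ tends to zero in probability.*

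Thus a typical minimum-norm generator reproduces every training point, yet maps most fresh latents close to $\bar x$. Unless $\mu$ is a point mass, a successful method must select an exceptional matching.

## 5. Global dynamics of gradient descent

### 5.1. Gradient descent converges on the population loss

At infinite width, $G_0=\theta_0\varphi_\infty$ is a Gaussian element of $L^2(\rho;\mathbb R^d)$. Let $Ke_\xi=\lambda_\xi e_\xi$. The population version of (2) is
$$G_{t+1}=G_t-\eta K(G_t-T_t\circ G_t),\tag{3}$$
where $T_t$ is the optimal transport map from $(G_t)_\sharp\rho$ to $\mu$.

**Theorem 3** *Under Assumption 1, almost surely every $(G_t)_\sharp\rho$ has a density, so (3) is well defined, and $W_2((G_t)_\sharp\rho,\mu)$ decreases to zero. Moreover, with $\kappa=\min\{\frac{\beta-1}6,\frac1{8p}\}$, for all large $N$,*
$$\mathbb P\Big(W_2^2\big((G_N)_\sharp\rho,\mu\big)>C(\log N)^{-\kappa}\Big)\le\frac C{\log\log N}.$$

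**Motivating example.** Let $\mu$ be uniform on $\{-1,1\}$, and let $G(z)=a\cos(\xi\cdot z)$ with $a>0$ small. This generator is nearly collapsed, and its loss is close to $1/2$. Its squared gradient is $O(\lambda_\xi)$, which is arbitrarily small at high frequency. Hence a small gradient does not imply a small loss. We exclude such states by their curvature.

### 5.2. Volume expansion limits the curvature

The proof uses a finite-dimensional approximation of (3). Let $\tau(s)=\sum_{|\xi|>s}\lambda_\xi$. Keep the frequencies $|\xi|\le m$, and replace the others by independent noise of the same variance:
$$Y=G_\theta(z)+\varsigma\zeta,\qquad z\sim\rho,\quad\zeta\sim\mathcal N(0,I_d),\quad\varsigma^2=\alpha^2\tau(m).$$
The loss of this *smoothed model* is
$$F(\theta)=\tfrac12W_2^2(\operatorname{law}Y,\mu)=\tfrac12\|G_\theta\|^2-h(\theta)+\text{const},\qquad h(\theta)=\max_{X\sim\mu}\mathbb E\langle X,Y\rangle,$$
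where the maximum is over couplings. The function $h$ is convex, and its Laplacian $\Delta h$ measures the negative curvature that rematching contributes to $F$.

In the rest of this section, $\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)$. All bounds are uniform in $m$, which is sent to infinity at the end.

**Lemma 4** *For every $t$, we have $\mathbb E\sum_{k<t}\log(1+\eta\Delta h(\theta_k))\le Ct$.*

The reason is that the gradient step is injective and expands volume where $\Delta h$ is large, while $|\theta_t|^2$ grows at most linearly.

### 5.3. Small gradient and moderate curvature imply small loss

Let $\nu$ be the density of $Y$. Let $\psi$ be the convex potential whose gradient transports $\nu$ to $\mu$, so that $\Delta\psi$ is a nonnegative measure.

**Lemma 5** *Wherever $\nabla h$ is differentiable,*
$$\Delta h(\theta)\ge\int\sum_{|\xi|\le m}\lambda_\xi\operatorname{Var}\big(e_\xi(z)\mid Y=y\big)\,\nu(y)\,\Delta\psi(dy).$$

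The curvature is therefore large if distant latents share an output at which the transport map stretches strongly. The slow spectrum ensures that outputs are shared. At time $t$, the frequencies of the initialization that training has not yet removed carry variance of order $(\log t)^{1-\beta}$, and they act like independent noise.

**Proposition 6** *Let $t$ be large, $m\ge t$ and $\ell=\log t$. With probability at least $1-C\ell^{-\kappa}$, the following implication holds:*
$$\Delta h(\theta_t)\le\ell^\kappa\quad\text{and}\quad t\,|\nabla F(\theta_t)|^2\le\ell^{-3/4}\qquad\Longrightarrow\qquad F(\theta_t)\le C\ell^{-\kappa}.$$

Lemma 4 and the descent of $F$ supply a time at which both hypotheses are likely to hold. This yields Theorem 3; see Appendix B.

## 6. Implicit bias of gradient descent: The selected matching generalizes

We now return to the finite sample method (2).

**Theorem 7** *Under Assumption 1, let $n^{3/p}\le m=m_n<\infty$.*

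1. *With probability tending to one, for all $t$,*
$$L_n(\theta_t)\le\Big(1-\frac c{n(\log n)^{\beta-1}}\Big)^tL_n(\theta_0),$$
*and $\theta_t$ converges to a limit $\theta_\infty$. For some matching $\hat\pi$, this limit is the solution of $G_\theta(z_i)=x_{\hat\pi(i)}$, $i=1,\dots,n$, that is closest to $\theta_0$.*

2. *For every sequence $t_n\to\infty$,*
$$\sup_{t_n\le t\le\infty}W_1\big((G_{\theta_t})_\sharp\rho,\mu\big)\to0\quad\text{in probability}.$$

3. *The minimum-norm generator of the selected matching is also consistent: $W_1((G^{\hat\pi})_\sharp\rho,\mu)\to0$ in probability.*

Part 3 contrasts with Theorem 2: gradient descent finds one of the exceptional matchings. By Theorem 3, the empirical loss falls below any $\delta>0$ after a number of steps that does not depend on $n$. The entire remaining path then has length $O(\sqrt{\delta n(\log n)^{\beta-1}})$. Under Assumption 1, a displacement of this size creates a generalization gap of only $O(\sqrt\delta)$ on each Lipschitz test function, however often the matching changes along the way.

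## 7. Conclusion

For Fourier-feature generators with a slowly decaying spectrum and an optimal quadratic-cost discriminator, we proved global convergence, interpolation and consistency of plain gradient descent from a Gaussian initialization. The minimum-norm property alone cannot explain this, since almost every matching collapses.

Theorem 7 gives no rate in $n$, so it does not show an advantage over the empirical distribution of the data. Such rates, kernels with power-law spectra, and simultaneous training of the discriminator, including extragradient on the Zero-Infinity loss, are not settled here.

## Appendix A. Proofs for Section 4

### A.1. Preliminaries

Summing over dyadic shells gives, for large $s$, any $s'\ge s$ and any fixed $a>1$,
$$\begin{gathered}\tau(s)\asymp\sum_{s<|\xi|\le s^a}\lambda_\xi\asymp(\log s)^{1-\beta},\\ \sum_{s<|\xi|\le s'}\lambda_\xi\lesssim\frac{1+\log(s'/s)}{(\log s)^\beta},\qquad\sum_{|\xi|>s}\lambda_\xi^2\lesssim\frac{s^{-p}}{(\log s)^{2\beta}}.\end{gathered}\tag{4}$$
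Over a symmetric set of frequencies, $\sum\lambda_\xi e_\xi(z)e_\xi(z')=\sum\lambda_\xi\cos(\xi\cdot(z-z'))$.

Let $\tau_n=(\log n)^{1-\beta}$ and $v_\xi=(e_\xi(z_i))_{i\le n}$. The Gram matrix is $\Gamma=\sum_{|\xi|\le m}\lambda_\xi v_\xi v_\xi^\top$. Let $\Gamma'$ be the part of this sum with $n^{5/2}<|\xi|^p\le n^3$, and let $P$ be the orthogonal projection onto the span of the $\varphi_m(z_i)$.

**Lemma 8** *Let $m\ge n^{3/p}$. With probability tending to one, $\Gamma\succeq\Gamma'\succeq c\tau_nI$. Moreover, $\sup_z|(I-P)\varphi_m(z)|\to0$ in probability.*

**Proof** By (4), the diagonal entries of $\Gamma'$ are of order $\tau_n$, and each off-diagonal entry has mean square $O(n^{-5/2})$. The off-diagonal part thus has expected squared Frobenius norm $O(n^{-1/2})$, which proves the first claim.

For the second, $|(I-P)\varphi_m(z)|\le\min_i|\varphi_\infty(z)-\varphi_\infty(z_i)|$. The map $\varphi_\infty:\mathcal Z\to\ell^2$ is uniformly continuous, and the latents become dense. ■

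### A.2. Proof of Theorem 2

**Proof** We work on the event of Lemma 8, where every $G^\pi$ exists. For each fixed $\pi$, the labels $x_{\pi(i)}$ are i.i.d. and independent of the latents. By Markov's inequality applied to the fraction of permutations, it suffices to treat one $\pi$.

The interpolant is linear in the labels. The constant function $\bar x$ is a generator with parameter norm at most $R\lambda_0^{-1/2}$, so the interpolant of the constant labels $\bar x$ tends to $\bar x$ by Lemma 8. Given the latents, the interpolant of the centered labels has expected squared norm at most $R^2\sum_\xi b_\xi$, where $b_\xi=\lambda_\xi^2|\Gamma^{-1}v_\xi|^2$. Fix $\delta\in(0,1/2)$ and split the frequencies into three ranges.

For $|\xi|^p>n$, we use $b_\xi\lesssim n\lambda_\xi^2/\tau_n^2$. By (4), these terms sum to $O((\log n)^{-2})$.

For $n^{1-\delta}<|\xi|^p\le n$, we use $\lambda_\xi v_\xi^\top\Gamma^{-1}v_\xi\le1$, which gives $b_\xi\lesssim\lambda_\xi/\tau_n$. These terms sum to $O(\delta)+o(1)$.

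For $|\xi|^p\le n^{1-\delta}$, let $A=\Gamma-\lambda_\xi v_\xi v_\xi^\top\succeq\Gamma'$. The Sherman–Morrison formula and the Cauchy–Schwarz inequality give
$$b_\xi\le\frac{v_\xi^\top A^{-2}v_\xi}{(v_\xi^\top A^{-1}v_\xi)^2}\lesssim\frac1{\tau_n\,v_\xi^\top A^{-1}v_\xi}\le\frac{v_\xi^\top Av_\xi}{\tau_n|v_\xi|^4}.$$
Orthogonality gives $\mathbb E\,v_\xi^\top Av_\xi\le2n$. By Hoeffding's inequality, $|v_\xi|^2\ge n/2$ for all these $\xi$ with probability tending to one. These terms therefore sum to $O_{\mathbb P}(n^{-\delta}/\tau_n)$.

Letting $n\to\infty$ and then $\delta\to0$ completes the proof. ■

## Appendix B. Proofs for Section 5

### B.1. Basic properties of the smoothed model

We use three standard facts about quadratic optimal transport [20]. Kantorovich duality holds and is attained. If the source has a density, the optimal plan is unique and is given by the gradient of a convex function. If the marginals converge in $W_2$, every weak limit of optimal plans is optimal.

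Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. Duality gives
$$h(\theta)=\min_\psi\Big\{\int(\psi*\gamma_\varsigma)(G_\theta)\,d\rho+\int\psi^*\,d\mu\Big\},$$
where $\psi$ ranges over convex $R$-Lipschitz functions and $\psi^*$ is the convex conjugate. The functions being minimized have uniformly bounded Hessians in $\theta$, so $h$ is semiconcave. It is also convex, being a maximum of affine functions. Hence $\nabla h$ is Lipschitz.

Let $T=\nabla\psi$ for the optimal $\psi$, and put $X=T(Y)$ and $\bar X(z)=\mathbb E[X\mid z]$. Expectations involving $X$ and $Y$ are over $(z,\zeta)$, with $\theta$ fixed. Then
$$\nabla F(\theta)=\int(G_\theta-\bar X)\varphi_m^\top\,d\rho,\qquad F(\theta_{k+1})\le F(\theta_k)-\frac\eta2|\nabla F(\theta_k)|^2.\tag{5}$$
The inequality holds because freezing the optimal coupling gives a quadratic upper bound on $F$ that is tight at $\theta_k$ and has Hessian at most $I$.

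### B.2. Proof of Lemma 4

**Proof** Write $\|G_\theta\|^2=\langle\theta,\Lambda\theta\rangle$, where $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le d$. The gradient step $\Phi(\theta)=(I-\eta\Lambda)\theta+\eta\nabla h(\theta)$ is Lipschitz and strongly monotone, hence a bi-Lipschitz bijection. In particular, each $\theta_k$ has a density, and $\nabla h$ is almost surely differentiable at $\theta_k$. Since $\nabla^2h\succeq0$,
$$\det\nabla\Phi\ge\det(I-\eta\Lambda)\,(1+\eta\Delta h)\ge e^{-2\eta d}(1+\eta\Delta h).$$

Next, with $G=G_{\theta_k}$, the formula in (5) gives
$$|\theta_{k+1}|^2-|\theta_k|^2\le-2\eta\langle G,G-\bar X\rangle+\eta\|G-\bar X\|^2=\eta\big(\|\bar X\|^2-\|G\|^2\big)\le\eta R^2.$$

Let $g$ be the Gaussian density of $\theta_0$. Changing variables by $\Phi^t$ in $\int g=1$ yields
$$\mathbb E\Big[\frac{g(\theta_t)}{g(\theta_0)}\prod_{k<t}\det\nabla\Phi(\theta_k)\Big]=1.$$
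Here $g(\theta_t)/g(\theta_0)\ge\exp(-\eta R^2t/(2\alpha^2))$. Jensen's inequality proves the lemma with $C=\eta(2d+R^2/(2\alpha^2))$. ■

### B.3. Proof of Lemma 5

**Proof** Increasing one entry of $\theta$ by $s$ changes $Y$ to $Y+sf(z)e$, where $f=\sqrt{\lambda_\xi}e_\xi$ and $e$ is a coordinate vector of $\mathbb R^d$. Let $h_s$ be the resulting value of $h$, and let $\psi_s$ be an optimal potential with $\psi_s(0)=0$. Put $v(y)=\mathbb E[f(z)\mid Y=y]$.

Since $X$ is a function of $Y$, the Fenchel–Young inequality gives
$$\mathbb E\psi_s(Y+sv(Y)e)+\int\psi_s^*\,d\mu\ge\mathbb E\langle X,Y+sv(Y)e\rangle=h_0+s\,\mathbb E\langle X,f(z)e\rangle=h_0+sh_0'.$$
Subtracting this from the dual formula for $h_s$ gives
$$h_s-h_0-sh_0'\ge\int\psi_s\,(g_s-\tilde g_s)\,dy,\tag{6}$$
where $g_s$ and $\tilde g_s$ are the densities of $Y+sf(z)e$ and $Y+sv(Y)e$.

The conditional law of $z$ given $Y=y$ is an exponential family in $y$ with the bounded statistic $G_\theta(z)/\varsigma^2$. Thus $v$ and all its derivatives are bounded. For small $s$, both densities are therefore smooth in $s$ with values in the Schwartz space. Taylor expansion against test functions shows that, in that space,
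$$s^{-2}(g_s-\tilde g_s)\to\tfrac12\partial_e^2\big(\nu\operatorname{Var}(f\mid Y=\cdot)\big).$$

The $\psi_s$ are $R$-Lipschitz. By Fatou's lemma, each locally uniform limit as $s\to0$ is an optimal potential at $s=0$. That potential is unique up to a constant, since $\nu>0$. Dividing (6) by $s^2/2$ and passing to the limit gives
$$h_0''\ge\int\operatorname{Var}(f\mid Y=y)\,\nu(y)\,\partial_e^2\psi(dy).$$
Summing over all entries of $\theta$ proves the lemma. ■

### B.4. The learned part and the remaining initialization

In this subsection and the next, $t$ is large and $m\ge t$. Put
$$\ell=\log t,\qquad\omega=\omega_t=(t/\log^\beta t)^{1/p},\qquad\Omega=\omega e^{\sqrt\ell}\le m.$$
Let $K_m$ be the restriction of $K$ to $|\xi|\le m$. Unrolling the iteration gives
$$G_{\theta_t}=U+V+V',\qquad U=\eta\sum_{k<t}K_m(I-\eta K)^k\bar X_{t-1-k},$$
where $V$ and $V'$ are the parts of $(I-\eta K)^tG_{\theta_0}$ with $|\xi|\le\Omega$ and $\Omega<|\xi|\le m$.

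For $j\in\{0,1,2\}$ and $k\ge2$,
$$\sup_\xi|\xi|^j\lambda_\xi e^{-\eta k\lambda_\xi}\lesssim\omega_k^j/k.$$
For $|\xi|\le\omega_k$, this follows from $\lambda e^{-\eta k\lambda}\lesssim1/k$. For $|\xi|>\omega_k$, it follows from Assumption 1 and $j\le p$. Summing over $k$ and using $|\bar X|\le R$ gives the deterministic bounds
$$\|U\|\lesssim\ell,\qquad\|\nabla U\|\lesssim\omega,\qquad\|\nabla^2U\|\lesssim\omega^2.\tag{7}$$

The fields $V$ and $V'$ are independent, centered, stationary Gaussian fields with i.i.d. coordinates. Let $\Sigma(z)$ be the covariance function of one coordinate of $V'$, and put $\sigma^2=\Sigma(0)+\varsigma^2$. For $|\xi|>\Omega$ we have $t\lambda_\xi\lesssim e^{-p\sqrt\ell}$, so $(1-\eta\lambda_\xi)^{2t}\ge1/2$. Hence (4) gives
$$\sigma^2\asymp\ell^{1-\beta},\qquad\mathbb E|V(z)|^2\lesssim\frac{\omega^p}t+\ell^{1/2-\beta}\lesssim\sigma^2\ell^{-1/2}.$$
In particular, $\sigma\lesssim\ell^{-3\kappa}$. By Markov's inequality and Gaussian tails, with probability at least $1-C\ell^{-\kappa}$,
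$$\|V\|^2+\|V'\|^2\le\ell^{-\kappa},\qquad\rho\big(|V|>\sigma\ell^{-1/8}\big)\le\ell^{-\beta}.\tag{8}$$

We next show that $V'$ acts like independent noise, even though $U$ depends on it. Let $S=U+V$. For $w:\mathcal Z\to\mathbb C$, define
$$\nu_w(y)=\int w\,\gamma_\varsigma(y-G_{\theta_t})\,d\rho,\qquad\tilde\nu_w(y)=\int w\,\gamma_\sigma(y-S)\,d\rho.$$
For $w=1$, these are the densities $\nu$ of $Y$ and $\tilde\nu$ of $S(z)+\sigma\zeta$.

**Lemma 9** *With probability at least $1-Ce^{-\sqrt\ell/20}$, simultaneously for all $w$ with $|w|\le1$ and $\|\nabla w\|\le\omega e^{\sqrt\ell/2}$,*
$$\sup_y|\nu_w(y)-\tilde\nu_w(y)|\le e^{-\sqrt\ell/16}.$$

**Proof** First let $Z$ be any stationary complex field with $\mathbb E|Z(z)|^2\le1$, and put $\chi(z)=\mathbb E[Z(z)\overline{Z(0)}]$. The numbers $\mathbb E|\hat Z(\xi)|^2$ are the Fourier coefficients of $\chi$, and they sum to at most one. Splitting at $|\xi|=s\ge1$ and applying Cauchy–Schwarz to the low frequencies gives
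$$\mathbb E\|Z\|_{H^{-1/4}}^2\lesssim s^{(p-1)/2}\|\chi\|+s^{-1/2}.$$
Choosing $s=\|\chi\|^{-2/p}$, we obtain
$$\mathbb E\|Z\|_{H^{-1/4}}^2\lesssim\|\chi\|^{1/p}.\tag{9}$$

The Fourier transform of $\nu_w-\tilde\nu_w$ at $u\in\mathbb R^d$ is $\int we^{iu\cdot U}Z_u\,d\rho$, where
$$Z_u=e^{iu\cdot V}\big(e^{iu\cdot V'-\varsigma^2|u|^2/2}-e^{-\sigma^2|u|^2/2}\big).$$
This field is stationary. Since $V$ and $V'$ are independent, its correlation function satisfies
$$|\chi_u(z)|\le\big|e^{-|u|^2(\sigma^2-\Sigma(z))}-e^{-|u|^2\sigma^2}\big|.$$
Both exponents are nonpositive, so $\|\chi_u\|\le|u|^2\|\Sigma\|\lesssim|u|^2\Omega^{-p/2}$.

For $|u|\ge\ell^\beta$ we need decay in $u$. Put $s=\exp(|u|^{2/\beta})>\Omega$. Let $\Sigma_s$ be the part of $\Sigma$ with $|\xi|>s$, which is zero if $s\ge m$, and let $\sigma_s^2=\Sigma_s(0)+\varsigma^2$. Then
$$\sigma^2-\Sigma\ge\sigma_s^2-\Sigma_s,\qquad\sigma^2\ge\sigma_s^2\gtrsim\tau(s),\qquad\|\Sigma_s\|^2\lesssim s^{-p}\tau(s)^2.$$
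By Chebyshev's inequality, $\sigma^2-\Sigma\ge\sigma_s^2/2$ outside a set of measure $O(s^{-p})$. Since $|u|^2\tau(s)\asymp|u|^{2/\beta}$, it follows that
$$\|\chi_u\|\lesssim\exp(-c|u|^{2/\beta}).\tag{10}$$

Let $\mathcal I=\int(1+|u|)\|Z_u\|_{H^{-1/4}}\,du$. The two bounds on $\|\chi_u\|$ and (9) give $\mathbb E\,\mathcal I\lesssim\ell^C\Omega^{-1/4}$. By (7) and interpolation between $L^2$ and $H^1$,
$$\|we^{iu\cdot U}\|_{H^{1/4}}\lesssim(1+|u|)\,\omega^{1/4}e^{\sqrt\ell/8}.$$
Fourier inversion now bounds $\sup|\nu_w-\tilde\nu_w|$ by $C\omega^{1/4}e^{\sqrt\ell/8}\mathcal I$ for all admissible $w$ at once. This bound has expectation $O(\ell^Ce^{-\sqrt\ell/8})$, and Markov's inequality completes the proof. ■

### B.5. Proof of Proposition 6

**Proof** Assume (8), the conclusion of Lemma 9, and the two hypotheses of the implication. Define
$$\bar T=T*\gamma_\sigma,\qquad q=\operatorname{div}\bar T=\Delta\psi*\gamma_\sigma.$$
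Convexity of $\psi$ and $|T|\le R$ give $0\preceq\nabla\bar T\preceq qI$ and $q\lesssim1/\sigma$. Comparing $\gamma_\sigma$ with $\gamma_{\sqrt2\sigma}$ also gives, for all $a\in\mathbb R^d$ and $b\ge0$,
$$\int_{|y-a|\ge b\sigma}\gamma_\sigma(y-a)\,\Delta\psi(dy)\lesssim e^{-b^2/4}/\sigma.\tag{11}$$

*Step 1: The transport map stretches little on average.* We claim that
$$\int q(S)\,d\rho+\int q(U)\,d\rho\lesssim\ell^{2\kappa}.\tag{12}$$
Let $r=\ell^{\beta+1}$ and $\mathcal A=\{\tilde\nu\ge r^{-d}\}$. Write $\nu_\xi,\tilde\nu_\xi$ for $\nu_w,\tilde\nu_w$ with $w=e^{i\xi\cdot z}$. By Parseval's identity,
$$\sum_\xi|\tilde\nu_\xi(y)|^2=\int\gamma_\sigma(y-S)^2\,d\rho\le\sigma^{-d}\tilde\nu(y).$$
Fix $y\in\mathcal A$. At most $16(r/\sigma)^d\le\ell^{C_1}$ frequencies satisfy $|\tilde\nu_\xi(y)|>\tilde\nu(y)/4$.

The band $\ell^{C_1}<|\xi|\le\ell^{2C_1}$ has total weight of order $(\log\ell)^{1-\beta}$. Since $p\ge2$, the exceptional frequencies in this band have weight $O(\ell^{-C_1})$. For the others, Lemma 9 gives $|\nu_\xi(y)|\le\nu(y)/2$, and it also gives $\nu(y)\ge\tilde\nu(y)/2$. Now
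$$\operatorname{Var}(e_\xi\mid Y=y)+\operatorname{Var}(e_{-\xi}\mid Y=y)=2\big(1-|\nu_\xi(y)/\nu(y)|^2\big).$$
Lemma 5 therefore yields
$$\int_{\mathcal A}\tilde\nu\,\Delta\psi(dy)\lesssim(\log\ell)^{\beta-1}\Delta h(\theta_t)\lesssim\ell^{2\kappa}.$$

Since $\psi$ is convex and $R$-Lipschitz, the ball $B_r$ has $\Delta\psi(B_r)\lesssim r^{d-1}$. Hence $B_r\setminus\mathcal A$ contributes $O(1)$ to $\int\tilde\nu\,\Delta\psi(dy)$. By (11) and $\|S\|\lesssim\ell$, the complement of $B_r$ contributes at most
$$C\sigma^{-1}\big(\rho(|S|>r/2)+e^{-r^2/(16\sigma^2)}\big)\lesssim1.$$
As $\int q(S)\,d\rho=\int\tilde\nu\,\Delta\psi(dy)$, this bounds the first term of (12).

For the second term, put $b=\ell^{1/8}$. If $|V(z)|\le\sigma/b$ and $|y-U(z)|\le b\sigma$, then $\gamma_\sigma(y-U(z))\le e^{3/2}\gamma_\sigma(y-S(z))$. At such $z$, (11) gives $q(U)\le e^{3/2}q(S)+O(1)$. By (8), the other $z$ contribute $O(\ell^{-\beta}/\sigma)=O(1)$. This proves (12).

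*Step 2: The learned part nearly determines the assigned data point.* We claim that
$$\mathbb E|X-\bar T(U(z))|^2\lesssim\ell^{-\kappa}.\tag{13}$$
With $w_j=\bar T_j\circ U$, the left side equals
$$\int|T|^2\nu\,dy-2\sum_{j\le d}\int T_j\,\nu_{w_j}\,dy+\|\bar T\circ U\|^2.$$
We have $|w_j|\le R$ and $\|\nabla w_j\|\lesssim\omega/\sigma$, so Lemma 9 applies to $w_j/R$. Replace $\nu$ and $\nu_{w_j}$ by $\tilde\nu$ and $\tilde\nu_{w_j}$. The error is $O(r^de^{-\sqrt\ell/16})$ on $B_r$, and it is $O(\ell^2/r^2)$ outside $B_r$ by Chebyshev's inequality. Up to $O(\ell^{-2})$, the left side of (13) is thus
$$\mathbb E|T(S+\sigma\zeta)-\bar T(U)|^2\le2\,\mathbb E|T(S+\sigma\zeta)-\bar T(S)|^2+2\|\bar T\circ S-\bar T\circ U\|^2.$$

The Gaussian $L^1$ Poincaré inequality [18] states that $\mathbb E|f(\zeta)-\mathbb Ef(\zeta)|\le C\,\mathbb E|\nabla f(\zeta)|$. By mollification it applies to the coordinates of $T$, whose derivatives are measures dominated by $\Delta\psi$. Since $T$ is bounded, the first term on the right is at most $C\sigma\int q(S)\,d\rho\lesssim\ell^{-\kappa}$. The second is $O(\ell^{-1/4})$ by (8), because $\bar T$ is bounded and $C/\sigma$-Lipschitz. This proves (13).

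*Step 3: The residual lies at frequencies that the gradient detects.* Let $J=\ell^{1/(2p)}\ge\ell^{4\kappa}$, and take a shift $v$ with $|v|\le1/(J\omega)$. Integrating along the segment from $z$ to $z+v$ gives
$$|\bar T(U(z+v))-\bar T(U(z))|\le Q(z)B(z),$$
where
$$Q(z)=\int_0^1q(U(z+sv))\,ds,\qquad B(z)=\sup_{0\le s\le1}|\partial_vU(z+sv)|.$$
By (12), $\int Q\,d\rho\lesssim\ell^{2\kappa}$. Also $B(z)\le\int_0^1(|\partial_vU|+|\partial_v^2U|)(z+sv)\,ds$, so (7) gives $\int B\,d\rho\lesssim1/J$. Since $\bar T$ is bounded, Cauchy–Schwarz yields
$$\|\bar T\circ U(\cdot+v)-\bar T\circ U\|^2\lesssim\int\sqrt{QB}\,d\rho\lesssim(\ell^{2\kappa}/J)^{1/2}\le\ell^{-\kappa}.$$

Let $f=\bar T\circ U-U$, and let $\Pi$ be the projection onto $|\xi|\le J\omega$. For $|\xi|>J\omega$, the average of $|e^{i\xi\cdot v}-1|^2$ over the allowed shifts is bounded below. Together with (7), this gives $\|(I-\Pi)f\|^2\lesssim\ell^{-\kappa}$.

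For $|\xi|\le J\omega$ we have $\lambda_\xi\gtrsim1/(J^pt)$. Hence, by (5),
$$\|\Pi(\bar X-G_{\theta_t})\|^2\lesssim J^pt\,|\nabla F(\theta_t)|^2\le\ell^{-1/4}.$$
By (8) and (13), $\|\bar X-G_{\theta_t}-f\|^2\lesssim\ell^{-\kappa}$. The last three bounds give $\|f\|^2\lesssim\ell^{-\kappa}$. Finally,
$$X-Y=(X-\bar T(U))+f-V-V'-\varsigma\zeta,$$
and $\varsigma\le\sigma$, so $2F(\theta_t)=\mathbb E|X-Y|^2\lesssim\ell^{-\kappa}$. ■

### B.6. Passing to the limit

We first check that (3) is well defined. The argument for (10), with $\varsigma=0$ and the covariance of $G_0$ in place of $\Sigma$, applies to the stationary field $e^{iu\cdot G_0}$ for large $|u|$. By (9), almost surely
$$\int(1+|u|)\|e^{iu\cdot G_0}\|_{H^{-1/4}}\,du<\infty.$$
For every $g\in H^1$, the law $(G_0+g)_\sharp\rho$ then has an integrable Fourier transform, and hence a density. Since $K$ maps $L^2$ into $H^1$, induction shows that every $(G_t)_\sharp\rho$ has a density.

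All three of our iterations have the following form. Given a law $\mathcal Q$ of a pair $(z,y_0)$, a target $\mu'$ and a cutoff $m$, start from $\vartheta_0=0$ and set
$$Y_k=y_0+\vartheta_k\varphi_m(z),\qquad\vartheta_{k+1}=\vartheta_k-\eta\,\mathbb E\big[(Y_k-X_k)\varphi_m(z)^\top\big],$$
where $X_k\sim\mu'$ is optimally coupled to $Y_k$. We pad $\vartheta_k$ with zeros to compare different cutoffs.

**Lemma 10** *Fix $G_0$ such that every $(G_t)_\sharp\rho$ has a density. Suppose that, along a sequence, $m\to\infty$, $\mu'\to\mu$ in $W_2$, and $\mathcal Q$ converges in $W_2$ to the law of $(z,G_0(z))$. Then, for each fixed $k$, $\mathbb E|Y_k-X_k|^2\to W_2^2((G_k)_\sharp\rho,\mu)$.*

**Proof** Suppose that $\vartheta_k$ converges to its counterpart for (3), which is true for $k=0$. The map $\varphi_\infty$ is continuous and $\varphi_m\to\varphi_\infty$ uniformly. Hence the law of $(z,Y_k)$ converges in $W_2$ to that of $(z,G_k(z))$.

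By stability and uniqueness of optimal plans, the law of $(z,Y_k,X_k)$ converges in $W_2$ to that of $(z,G_k(z),T_k(G_k(z)))$. This gives convergence of the loss. It also gives convergence of $\vartheta_{k+1}$, whose integrand is continuous and has linear growth. Induction completes the proof. ■

### B.7. Proof of Theorem 3

**Proof** Consider the smoothed model with $m\ge N$. By (5), $\sum_t\mathbb E|\nabla F(\theta_t)|^2\le2\,\mathbb EF(\theta_0)/\eta\lesssim1$. Combining this with Lemma 4 on dyadic blocks gives
$$\sum_{\sqrt N\le t\le N}\frac1t\,\mathbb E\Big[\log(1+\eta\Delta h(\theta_t))+t\,(\log N)\,|\nabla F(\theta_t)|^2\Big]\lesssim\log N.$$
The weights $1/t$ sum to at least $c\log N$, so the expectation is $O(1)$ for some deterministic $t\in[\sqrt N,N]$. By Markov's inequality, both hypotheses in Proposition 6 hold at this time with probability at least $1-C/\log\log N$. Since $F$ decreases along the iterates,
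$$\mathbb P\big(F(\theta_N)>C(\log N)^{-\kappa}\big)\le C/\log\log N,$$
uniformly in $m\ge N$.

Take the initializations to be truncations of one infinite Gaussian array. Lemma 10, with $y_0=\theta_0\varphi_m(z)+\varsigma\zeta$, gives $2F(\theta_N)\to W_2^2((G_N)_\sharp\rho,\mu)$ almost surely as $m\to\infty$. Fatou's lemma proves the stated bound. The limiting loss is nonincreasing in $N$ and tends to zero in probability, so it tends to zero almost surely. ■

## Appendix C. Proofs for Section 6

### C.1. Proof of Theorem 7, part 1

**Proof** Work on the event of Lemma 8. Write $L_t=L_n(\theta_t)$ and $a=c\tau_n/n$, and let $g_t$ be the gradient used in (2). Freezing $\pi_t$ and using the bound on $\Gamma$ give
$$L_{t+1}\le L_t-\frac\eta2|g_t|^2,\qquad|g_t|^2\ge2aL_t.$$
These prove the linear rate. They also give $\sqrt{L_t}-\sqrt{L_{t+1}}\ge\eta|g_t|\sqrt{a/8}$. Hence the path has finite length, and for all $k\le t\le\infty$,
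$$|\theta_t-\theta_0|\le\sqrt{2\eta kL_0}+\sqrt{8L_k/a}.\tag{14}$$
The first term bounds the first $k$ steps by Cauchy–Schwarz.

The limit has zero loss, so it interpolates some matching $\hat\pi$. Every update has rows in the range of $P$. Therefore
$$\theta_\infty=\theta^{\hat\pi}+\theta_0(I-P),\tag{15}$$
which is the solution for $\hat\pi$ that is closest to $\theta_0$. ■

### C.2. Proof of Theorem 7, parts 2 and 3

**Proof** *Step 1: The empirical loss becomes small in bounded time.* Again take $\theta_0$ to be the truncation of one infinite array. The empirical law of $(z_i,G_{\theta_0}(z_i))$ converges in $W_2$, in probability, to the law of $(z,G_0(z))$. Indeed, the truncation error has mean square $d\alpha^2\tau(m)\to0$, and the law of large numbers applies given $G_0$. The empirical data distribution $\mu_n$ also converges to $\mu$.

Applying Lemma 10 along almost surely convergent subsequences gives $L_k\to\frac12W_2^2((G_k)_\sharp\rho,\mu)$ in probability for each $k$. By Theorem 3, for all $\varepsilon,\delta\in(0,1)$ there is a $k$, independent of $n$, such that
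$$\limsup_n\mathbb P(L_k>\delta)\le\varepsilon.$$

Fix $\varepsilon$. Choose $r$, depending on $\varepsilon$ but not on $n$ or $\delta$, such that $\frac1n\sum_i|G_{\theta_0}(z_i)|\le r-R-3$ with probability at least $1-\varepsilon$. Put $H_t=G_{\theta_t}-G_{\theta_0}$. Since $\mathbb EL_0\lesssim1$, (14) shows that, with probability at least $1-2\varepsilon-o(1)$, for all $k\le t\le\infty$,
$$L_t\le\delta,\qquad|\theta_t-\theta_0|\le B:=C\sqrt{\delta n/\tau_n},\qquad\frac1n\sum_i|H_t(z_i)|\le r-1.\tag{16}$$

*Step 2: Uniform convergence.* Define the deterministic class
$$\mathcal C=\Big\{G_\theta:\ |\theta|\le B,\ \int|G_\theta|\,d\rho\le r\Big\}.$$
Let $s_i$ be independent and uniform on $\{-1,1\}^d$. Each $H\in\mathcal C$ has $O(n^{1/4})$ coefficients in the basis $(e_\xi)$ with $|\xi|^p\le n^{1/4}$, and each has size at most $\sqrt2r$. For the other frequencies we use $|\theta|\le B$ and Cauchy–Schwarz. This gives
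$$\mathbb E\sup_{H\in\mathcal C}\frac1n\sum_i\langle s_i,H(z_i)\rangle\lesssim rn^{-1/4}+B\sqrt{\frac{\tau(n^{1/(4p)})}n}\lesssim rn^{-1/4}+\sqrt\delta.$$
The last inequality uses $\tau(n^{1/(4p)})\asymp\tau_n$, which is a consequence of the slow spectrum.

The vector contraction inequality [16] states that composing with 1-Lipschitz maps $\mathbb R^d\to\mathbb R$, which may depend on $i$, gives a scalar Rademacher average at most $\sqrt2$ times the one above. Let $\phi(z,v)=|v|$, or $\phi(z,v)=f(G_{\theta_0}(z)+v)$ for a fixed 1-Lipschitz $f$. Conditioning on $\theta_0$, subtracting $\phi(z,0)$ and symmetrizing, we obtain
$$\mathbb E\sup_{H\in\mathcal C}\Big|\frac1n\sum_i\phi(z_i,H(z_i))-\int\phi(z,H(z))\,d\rho\Big|\le C\sqrt\delta+o(1).\tag{17}$$
The subtracted term contributes $O(n^{-1/2})$, since $\mathbb E\|G_{\theta_0}\|^2\le d\alpha^2$.

*Step 3: Conclusion.* Take a finite uniform $\varepsilon$-net of the 1-Lipschitz functions on $B_R$ that vanish at the origin. Let $\mathcal F$ consist of their compositions with the projection onto $B_R$, together with $y\mapsto(|y|-R)_+$. Every law $\nu$ with a finite mean satisfies
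$$W_1(\nu,\mu)\le2\varepsilon+2\max_{f\in\mathcal F}\Big|\int f\,d(\nu-\mu)\Big|.$$

Now choose $\delta$ so small that $\sqrt{2\delta}\le\varepsilon$ and $(|\mathcal F|+1)C\sqrt\delta\le\varepsilon^2$. By Markov's inequality, with probability at least $1-\varepsilon-o(1)$, the supremum in (17) is at most $\varepsilon$ for $\phi=|v|$ and for every $f\in\mathcal F$.

On this event and (16), we have $H_t\in\mathcal C$ for all $t\ge k$. Otherwise, scaling $H_t$ down to $L^1$ norm $r$ would give a member of $\mathcal C$ with empirical $L^1$ norm at most $r-1$, contradicting $\varepsilon<1$. Hence, for all $f\in\mathcal F$ and $k\le t\le\infty$,
$$\Big|\int f\,d\big((G_{\theta_t})_\sharp\rho-\mu\big)\Big|\le\varepsilon+\sqrt{2L_t}+W_1(\mu_n,\mu).$$
It follows that $\sup_{k\le t\le\infty}W_1((G_{\theta_t})_\sharp\rho,\mu)\le8\varepsilon$ with probability at least $1-3\varepsilon-o(1)$. Since $t_n\ge k$ eventually and $\varepsilon$ is arbitrary, part 2 follows.

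Finally, $P$ is independent of $\theta_0$. By (15), $G_{\theta_\infty}-G^{\hat\pi}=\theta_0(I-P)\varphi_m$, and
$$\mathbb E\|\theta_0(I-P)\varphi_m\|^2=d\alpha^2\,\mathbb E\int|(I-P)\varphi_m|^2\,d\rho\to0$$
by Lemma 8. Part 3 therefore follows from part 2. ■
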